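# The Price of Semidefiniteness in Clustering Sub-Gaussian Mixture Models with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the clustering matrix of a sub-gaussian mixture contaminated by arbitrary outliers. Srivastava, Sarkar and Hanasusanto relax this problem from an integer program to a semidefinite program (SDP), and then to a linear program (LP). The inlier error of their LP is exponentially small in the squared signal-to-noise ratio $\Delta^2$, whatever the number of outliers. We show that no positive semidefinite estimator has this property, and we find the best rates under the semidefinite and integer constraints. In fixed dimension, with $\nu$ outliers per inlier and enough clusters, these rates are $\Delta^{-2}\min\{1,\nu/\Delta\}$ and $\Delta^{-1}\min\{1,\nu/\Delta\}$, up to an exponentially small term. Under heavy contamination we also determine the dependence on the dimension and the number of clusters, up to universal constants. There the semidefinite rate is the square of the integer rate. With unlimited outliers, the semidefinite risk is asymptotic to $4\zeta_d^2/\Delta^2$, where $\zeta_d$ is the first positive zero of the Bessel function $J_{d/2-1}$.

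## 1 Introduction

Many clustering methods first estimate the matrix that records which pairs of points share a cluster. This matrix is binary and positive semidefinite, and a relaxation that keeps more of its structure is usually expected to be more accurate.

Srivastava et al. (2019) found that very little of the structure is needed. Their LP, which only thresholds a Gaussian kernel matrix, attains the exponential rate previously known for SDPs. Their bound for the inlier block does not even involve the number of outliers. We ask how much of this guarantee survives when the estimate must be positive semidefinite, or must be an actual clustering.

A simple example shows the obstacle. Place standard Gaussians at many consecutive integers. Call two of them, at distance at least $\Delta$, the inliers, and call the rest outliers. The data do not reveal which two were chosen. Joining points within distance $\Delta/2$ is almost perfect for every choice. A partition, however, must cut the line about once every $\Delta$ steps, so it splits an inlier cluster with probability of order $1/\Delta$. A semidefinite estimate represents points by vectors, which must turn through a right angle in $\Delta$ steps. This costs order $1/\Delta^2$ inside a typical cluster.

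### 1.1 Our Contributions

We obtain matching upper and lower bounds for this effect. The lower bounds hold for every estimator with values in the given feasible region. They use only equally weighted spherical Gaussian inliers, and they persist with unlimited data and computation.

1. In fixed dimension we find the semidefinite and integer rates (Theorem 1). For a small outlier fraction $\nu$ and many clusters they are $\nu/\Delta^3$ and $\nu/\Delta^2$. The weakest relaxation is therefore exponentially more accurate than both tighter formulations.

2. Under heavy contamination we find the two rates in every dimension $d$ (Theorem 2). With $r$ clusters and unlimited outliers, a semidefinite estimate needs $\Delta^2\gtrsim d\min\{d,\log r\}$ to have small error. For the LP, $\Delta^2\gtrsim d$ is enough.

3. We find the exact leading constant of the semidefinite risk under unlimited contamination (Theorem 3).

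### 1.2 Related Work

Without outliers, the optimal misclassification rate is $\exp(-(1+o(1))\Delta^2/8)$ (Lu and Zhou, 2016). Fei and Chen (2018) and Giraud and Verzelen (2019) prove exponential rates for SDPs. Yan and Sarkar (2016) compare the robustness of semidefinite and spectral kernel methods. Jana, Yang and Kulkarni (2023) and Jana, Fan and Kulkarni (2024) improve on Srivastava et al. by reaching the exponent $1/8$ when the outliers are fewer than the smallest cluster. For more numerous outliers, list-decodable methods estimate the cluster means (Diakonikolas et al., 2018; Dmitriev et al., 2024). These works do not give the error attainable by a semidefinite or integral clustering matrix once the outliers can imitate many clusters.

Several of our tools come from elsewhere. Quadratic gaps between semidefinite and integral solutions are familiar from Cheeger's inequality and from the study of foams (Kindler et al., 2008). We use the random partitions of Charikar et al. (1998); see also Naor (2021). Our lower bound adapts the log-convexity argument of O'Donnell et al. (2014) and the subadditivity argument of Kindler and O'Donnell (2012). Our upper bound starts from a short list of candidate means, as in Diakonikolas et al. (2018). It then telescopes entropy along a random walk, a device used by Benjamini et al. (2015), among others. The constant in Theorem 3 comes from an inequality of Ehm et al. (2004).

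### 1.3 Paper Organization

Section 2 defines the model, and Section 3 defines the three risks. Section 4 explains the method and states the theorems. All proofs are in the appendix.

## 2 Notation and Problem Setup

### 2.1 Notation

We write $|x|$ for the Euclidean norm, $B(x,t)$ for a ball, and $\|X\|_1=\sum_{i,i'}|X_{ii'}|$. Points are *$\Delta$-separated* if all their pairwise distances are at least $\Delta$. The constants $c,C>0$, and those in $\lesssim$ and $\asymp$, are universal unless they carry a subscript $d$. They may change between occurrences. A random vector $y$ is *$K$-sub-gaussian* if $\mathbb E e^{\langle a,y-\mathbb Ey\rangle}\le e^{K^2|a|^2/2}$ for all $a$.

### 2.2 Problem Setup

Fix $d\ge1$, $r\ge2$ and $\nu,\Delta>0$, and put $M=1+\nu$. We observe i.i.d. points $y_1,\dots,y_N\in\mathbb R^d$. For each $k\in[r]$, a point belongs to the cluster $\mathcal C_k$ with probability $1/(rM)$. It then equals $\mu_k+\xi_i$, where $\xi_i$ is centered and $1$-sub-gaussian, with a law that may depend on $k$. The means $\mu_k$ are $\Delta$-separated. The remaining points are outliers from an arbitrary distribution.

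Thus each cluster has about $n_0=N/(rM)$ points, and there are about $\nu$ outliers per inlier. Let $\mathcal P$ be this class of models and $\mathcal I$ the set of inliers. Set $X^0_{ii'}=1$ if $i$ and $i'$ lie in the same cluster, and $X^0_{ii'}=0$ otherwise. The loss is the relative error on the inlier block,

$$\operatorname{err}(\hat X)=\frac{\|\hat X_{\mathcal I}-X^0_{\mathcal I}\|_1}{\|X^0\|_1},\qquad 0/0:=0 .$$

Entries involving outliers are not charged. For a matrix with entries in $[0,1]$, the loss is at most $r$.

## 3 Three Formulations and Their Risks

The formulations of Srivastava et al. give three nested feasible regions:

$$\mathcal X_{\rm LP}=[0,1]^{N\times N},\qquad \mathcal X_{\rm SDP}=\{X\in\mathcal X_{\rm LP}:X\succeq0\},\qquad \mathcal X_{\rm IP}=\mathcal X_{\rm SDP}\cap\{0,1\}^{N\times N}.$$

We omit their rank constraint from the last region. Its members describe clusterings with any number of parts, in which points may be left unassigned. Define

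$$R_\bullet=\limsup_{N\to\infty}\ \inf_{\hat X\in\mathcal X_\bullet}\ \sup_{\mathcal P}\ \mathbb E\operatorname{err}(\hat X).$$

The infimum is over all randomized estimators with values in $\mathcal X_\bullet$. They may use $d,r,\nu$ and $\Delta$. To treat two cases together, we write

$$R_1=R_{\rm IP},\qquad R_2=R_{\rm SDP}.$$

The following benchmark is a routine variant of Theorem 1 of Srivastava et al. Its second case uses list decoding.

**Proposition 1.** *If $\Delta\ge C\sqrt d$, then $R_{\rm LP}\le e^{-c\Delta^2}$ for all $r$ and $\nu$. This bound is achieved by the Robust-LP solution $\hat X_{ii'}=\mathbb 1\{|y_i-y_{i'}|<\Delta/2\}$. The bound on $R_{\rm LP}$ also holds if $M\ge\max\{r,3\}$ and $\Delta\ge C\sqrt{\log M}$.*

## 4 Main Results

We first describe the method. For the lower bounds, we fix one large Gaussian mixture and let any separated set of its components serve as the inliers. An estimator must succeed for all of these choices at once.

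Call a random pair $(x,o)$ a *template* if:

- $x$ has a law $\varpi$ with finite support $\mathcal A\subset\mathbb R^d$;
- the observation $o$ determines a point $y$ whose law given $x$ is $\mathcal N(x,I_d)$.

Let $\varpi_{\min}$ be the smallest atom of $\varpi$. Let $Q$ be the Markov kernel that draws $o$ given $x$ and then redraws $x$ given $o$. Inner products and norms of functions on $\mathcal A$ are taken in $L^2(\varpi)$.

**Lemma 1.** *Fix a template, $j\in\{1,2\}$, and integers $q\ge2$, $G\ge1$ with $Gq\le r$ and $G\le\nu r\varpi_{\min}$. Put $\varepsilon=rR_j/(Gq)$. There are vectors $(u_x)_{x\in\mathcal A}$ whose inner products $\Gamma(x,x')=\langle u_x,u_{x'}\rangle$ lie in $[0,1]$ and satisfy the following.*

*(i) For all $\Delta$-separated $\mu_1,\dots,\mu_q\in\mathcal A$,*

$$\frac1q\sum_{k}\Big[1-\Gamma(\mu_k,\mu_k)+\sum_{l\ne k}\Gamma(\mu_k,\mu_l)\Big]\le\varepsilon .$$

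*(ii) $\langle u,Qu\rangle\ge\|u\|^4$.*

*(iii) If $j=1$, then $1-\Gamma$ satisfies the triangle inequality.*

Property (i) makes distant vectors nearly orthogonal, while (ii) keeps neighboring vectors close. The next lemma gives a template on which these requirements conflict. Its centers lie on a product of $J$ copies of the edge skeleton of an $h$-dimensional cube. Using only the edges keeps the number of outliers small.

**Lemma 2.** *There are universal constants $\eta>0$ and $\lambda_0\in\mathbb N$ with the following property. Let $h,J,T\ge1$ and $\lambda\ge\lambda_0$ be integers with $hJ\le d$ and $\Delta\le\eta\lambda T\sqrt{hJ}$. Put $\beta=e^{-hJ/10}/100$. There is a template with $\varpi_{\min}\ge(h2^{h+1}\lambda T)^{-J}$ for which, whenever $q^2\beta\le1$, the conclusions of Lemma 1 imply*

$$\varepsilon\ \ge\ (q-1)\Big[(1-98\,T^j\varepsilon)_+^{\,208h\lambda^2}-\tfrac12q^2\beta\Big].\tag{1}$$

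For the upper bounds in high dimension, we shrink the clusters before applying a kernel or a random partition. In the next lemma, $S$ stands for a random candidate cluster, $V$ for one of its points, and $\rho(V)$ for a rough estimate of its center.

**Lemma 3.** *Let $(S,V)$ take finitely many values. Suppose that, given $S$, the vector $y_V\in\mathbb R^d$ is $K$-sub-gaussian with mean $m_S$. Let $V'$ be a conditionally independent copy of $V$ given $S$. For every $\mathbb R^d$-valued map $\rho$ and integer $T\ge2$, there is a map $g$ such that*

$$\mathbb E|g(V)-g(V')|^2\lesssim K^2\min\Big\{d,\frac{I(S;V)}{\log T}\Big\},\qquad \mathbb E|g(V)-\rho(V)|^4\le(2T)^4\,\mathbb E|\rho(V)-m_S|^4 .$$

*Here $I$ denotes mutual information.*

### 4.1 Estimation error in fixed dimension

**Theorem 1 (Fixed dimension).** *Suppose $\Delta\ge C\sqrt d$ and $\nu r\ge C\Delta$. For $j\in\{1,2\}$,*

$$\frac{c}{\Delta^j}\min\Big\{1,\frac\nu\Delta\Big\}\ \le\ R_j\ \le\ \frac{C_d}{\Delta^j}\min\Big\{1,\frac\nu\Delta\Big\}+C_d\,e^{-c_d\Delta^2}.$$

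*For fixed $d$, the upper bound is achieved in polynomial time.*

The condition $\nu r\ge C\Delta$ says that the outliers are as numerous as $C\Delta$ clusters. Any fixed positive fraction of outliers satisfies it when $r$ is large.

**Remark 1.** Remark 8 of Srivastava et al. says that their theorems extend to Robust-SDP after minor changes. Theorem 1, with $r=2$ and $\nu\asymp\Delta$, shows that their outlier-independent bound on the inlier block cannot extend to it, for any kernel or tuning. There is no conflict with their bound on the whole matrix, which contains a term of order $r\nu$.

**Remark 2.** The lower bounds on $R_{\rm IP}$ use integrality only through the inequalities $X_{ii'}+X_{i'i''}-X_{ii''}\le1$. Adding these valid constraints to the SDP therefore worsens its best rate to the integer rate.

### 4.2 Estimation error for large $d$

Define

$$L=\log M,\qquad p=\min\{d,L\},\qquad s=\Delta/\sqrt p,$$

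$$\kappa=\min\{d,\log(rs)\},\qquad D=\min\Big\{d,\frac{L}{\log s}\Big\},\qquad \psi=\min\Big\{1,\frac{\sqrt{\kappa D}}{\Delta}\Big\}.$$

Here $D$ is the order of a cluster's squared radius after shrinking. The number $\kappa$ is the dimension needed to keep the shrunken clusters apart.

**Theorem 2 (Square law).** *Suppose $M\ge\max\{r,3\}$ and $C\sqrt p\le\Delta\le M^{c}$. Then, with universal constants,*

$$R_{\rm IP}\asymp\psi,\qquad R_{\rm SDP}\asymp\psi^2,\qquad R_{\rm LP}\le e^{-c\Delta^2}.$$

**Remark 3.** For all sufficiently large $\nu$, this gives

$$R_{\rm SDP}\asymp\min\Big\{1,\ \frac{d\,\min\{d,\log(r\Delta/\sqrt d)\}}{\Delta^2}\Big\}.$$

For example, if $\log r\ge d$ and $\Delta=d$ is large, the LP has error at most $e^{-cd^2}$, while every semidefinite estimator has worst-case error bounded away from zero.

**Remark 4.** The estimators in Theorem 2 serve to show that the lower bounds are sharp. We do not claim that they are computationally efficient.

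### 4.3 The exact constant

**Theorem 3 (Unlimited outliers).** *Fix $d\ge1$ and $r\ge2$, and let $\zeta_d$ be the first positive zero of $J_{d/2-1}$. Then*

$$\lim_{\Delta\to\infty}\ \Delta^2\sup_{\nu>0}R_{\rm SDP}=4\zeta_d^2 .$$

The constant is $\pi^2$ for $d=1$ and $4\pi^2$ for $d=3$. It is approached by the kernel matrix of the compactly supported kernel in (A3) below. In this regime, no SDP can improve on that fixed kernel to first order.

# Supplementary Material

## A Background

**(A1) Sub-gaussian bounds.** A centered $K$-sub-gaussian vector $\xi\in\mathbb R^d$ satisfies $\mathbb E|\xi|^2\le K^2d$ and $\mathbb P(|\xi|\ge t)\le5^de^{-t^2/(8K^2)}$. For $K=1$, integration against a Gaussian gives $\mathbb Ee^{|\xi|^2/4}\le2^{d/2}$, and $\mathbb Ee^{\langle a,\xi\rangle^2/4}\le\sqrt2$ for unit $a$.

**(A2) Random partitions** (Charikar et al., 1998). For $b>0$, every finite subset of $\mathbb R^d$ has a random partition into parts of diameter at most $b$ that separates any $x,x'$ with probability at most $C\sqrt d\,|x-x'|/b$.

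**(A3) A compactly supported kernel.** Let $\chi\ge0$ be the first Dirichlet eigenfunction of $B(0,b/2)\subset\mathbb R^d$, normalized in $L^2$ and extended by zero. It is radial, and its eigenvalue is $4\zeta_d^2/b^2$, where $\zeta_d\lesssim d$. The function $f_b(x)=\int\chi(z)\chi(z+x)\,dz$ is positive definite, takes values in $[0,1]$, and vanishes for $|x|\ge b$. Moreover,

$$1-f_b(x)=\tfrac12\|\chi(\cdot+x)-\chi\|_2^2\le\tfrac12\int\langle x,\nabla\chi\rangle^2=\frac{2\zeta_d^2|x|^2}{d\,b^2}.$$

**(A4) An extremal inequality** (Ehm et al., 2004). If the characteristic function of a probability measure $\tau$ on $\mathbb R^d$ vanishes outside the unit ball, then $\int|\omega|^2d\tau\ge4\zeta_d^2$.

**(A5) Hypercontractivity** (Diaconis and Saloff-Coste, 1996, Theorem 3.5). Suppose a finite reversible kernel $W$ satisfies $\alpha\operatorname{Ent}(f^2)\le\langle f,(I-W)f\rangle$ for all $f$. Then $\|e^{-t(I-W)}\|_{2\to4}\le1$ whenever $e^{4\alpha t}\ge3$. By duality, the same bound holds from $L^{4/3}$ to $L^2$.

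## B Proof of Proposition 1

**Thresholding.** Let $m_1,\dots,m_r$ be $\Delta'$-separated, where $\Delta'^2\ge C\min\{d,\log r\}$. Suppose random points $z_k$ satisfy $\mathbb P(|z_k-m_k|\ge t)\le e^{-ct^2}$ for $t\ge\Delta'/4$, and let $z_k'$ be independent copies. Then

$$\mathbb P\big(|z_k-z_k'|\ge\Delta'/2\big)+\sum_{l\ne k}\mathbb P\big(|z_k-z_l'|\le\Delta'/2\big)\le e^{-c'\Delta'^2}.\tag{2}$$

Indeed, the first event requires a deviation of at least $\Delta'/4$, and the event indexed by $l$ requires one of at least $|m_k-m_l|/4$. At most $\min\{r,(2t+1)^d\}$ centers lie within $t\Delta'$ of $m_k$. Summing over shells gives (2). Together with (A1), this proves the first claim.

**Regular sets.** Now assume $M\ge\max\{r,3\}$. Call $S\subset[N]$ *regular* if $|S|\ge n_0/2$ and the empirical law of $(y_i)_{i\in S}$ is $K$-sub-gaussian, for a suitably large universal $K$. Write $m_S$ for its mean.

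With probability tending to one, uniformly over $\mathcal P$, every cluster is regular and has mean within $1$ of $\mu_k$. To see this, fix a $1/2$-net of the unit sphere. By (A1) and Chebyshev's inequality, with high probability every cluster average of $e^{\langle a,\xi_i\rangle^2/8}$ is at most $2$ for all $a$ in the net. The empirical sub-gaussian Orlicz norm of $\langle a,\xi_i\rangle$ is a seminorm in $a$, so it is at most $2\sqrt8$ on the whole sphere. Centering then gives a universal $K$ (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). Chebyshev's inequality also controls the sizes and means.

**Rough locations.** There is a data-dependent map $\rho:[N]\to\mathbb R^d$ such that, for every regular $S$ and $V$ uniform in $S$,

$$\mathbb P(|\rho(V)-m_S|\ge t)\le e^{-ct^2}\qquad\text{for all }t\ge C\sqrt p.\tag{3}$$

If $d\le L$, take $\rho(i)=y_i$. Otherwise, take a maximal family of regular sets with $b_0$-separated means, where $b_0=C\sqrt L$.

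This family has at most $4rM$ members. If not, select $\lfloor4rM\rfloor+1$ of them. By a union bound, all but a fraction $4rMe^{-b_0^2/(8K^2)}\le1/2$ of each selected set is strictly closer to its own mean than to the other selected means. These subsets are disjoint and have at least $n_0/4$ points each. Their total size exceeds $N$, a contradiction.

Let $\rho(i)$ be the mean in the family nearest to $y_i$. For a regular $S$, some mean $z$ in the family satisfies $|z-m_S|<b_0$. If $\rho(V)=z'$ and $|z'-m_S|\ge t\ge2b_0$, then

$$\Big\langle y_V-m_S,\frac{z'-z}{|z'-z|}\Big\rangle\ge\frac{|z'-m_S|-|z-m_S|}{2}\ge\frac t4 .$$

A union bound over $z'$ proves (3). Thresholding $|\rho(i)-\rho(i')|$ at $\Delta/4$ and applying (2) with $\Delta'=\Delta/2$ proves the second claim. ∎

## C Proof of Lemma 1

Put $\alpha=1/(rM)$. The data distribution consists of $G$ far-apart translates of the template mixture, each of mass $\alpha/\varpi_{\min}$, and $r-Gq$ further far-apart standard Gaussians, each of mass $\alpha$. The total mass is at most $\alpha(\nu r+r)=1$. Place any remaining mass at a fixed point.

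Given a separated tuple $\mu_1,\dots,\mu_q$, designate the inliers as follows. In each translate, a draw with center $x=\mu_k$ is an inlier with probability $\varpi_{\min}/\varpi(\mu_k)$. The further Gaussians are also inliers. This is a model in $\mathcal P$.

Take an estimator with worst-case risk at most $R_j+o(1)$. Let $\mathcal F$ record the data, the estimator's randomness, the translate containing each point, and the observations $o_i$. The law of this record does not depend on the tuple.

Consider one translate, containing $N'$ points. For these points put

$$p_i(x)=\mathbb P(x_i=x\mid o_i),\qquad a_i(x)=\frac{p_i(x)}{\sum_{i'}p_{i'}(x)},\qquad \Gamma_N(x,x')=\sum_{i,i'}a_i(x)a_{i'}(x')\hat X_{ii'}.$$

Set $\Gamma_N=0$ if a denominator vanishes. By the law of large numbers,

$$\frac1{N'}\sum_ip_i(x)\to\varpi(x),\qquad\frac1{N'}\sum_ip_i(x)p_i(x')\to\varpi(x)Q(x,x').\tag{4}$$

Average $\mathbb E\Gamma_N$ over the translates, and let $\Gamma$ be a subsequential limit. Each $(a_i(x))_i$ is a probability vector. Hence $\Gamma$ is positive semidefinite, has entries in $[0,1]$, and inherits (iii) from $\hat X$. Let $(u_x)$ be Gram vectors for $\Gamma$.

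Given $\mathcal F$, the cluster memberships of distinct points are independent. By (4), the sum of $\hat X_{ii'}$ over the clusters centered at $\mu_k$ and $\mu_l$ in one translate has conditional expectation $n_0^2(\Gamma_N(\mu_k,\mu_l)+o_P(1))$. Also, every cluster has size $n_0(1+o_P(1))$. All normalized quantities are bounded. Keeping only these blocks of the loss and taking expectations gives (i).

For (ii), write $\hat X_{ii'}=\langle w_i,w_{i'}\rangle$ with $|w_i|\le1$, and put $\hat u_x=\sum_ia_i(x)w_i$. By (4),

$$\sum_x\varpi(x)\Gamma_N(x,x)=\frac1{N'}\sum_i\Big\langle w_i,\sum_xp_i(x)\hat u_x\Big\rangle+o_P(1).$$

By Cauchy–Schwarz and (4), the square of this quantity is at most

$$\sum_{x,x'}\varpi(x)Q(x,x')\Gamma_N(x,x')+o_P(1).$$

Averaging and Jensen's inequality give (ii). ∎

## D Proof of Lemma 2

Divide every edge of the cube $[0,\lambda T]^h$ into $\lambda$ segments of length $T$. Let $W$ be the simple random walk on the resulting graph, with holding probability $1/2$. Thus $0\preceq W\preceq I$.

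A stationary point can be written as $x(v,i,t)$. Here $v$ is a uniform corner, $i$ is a uniform direction, and the point lies $t$ segments from $v$ along that edge. The three variables are independent, and $t$ has mass $1/(2\lambda)$ at $0$ and $\lambda$, and mass $1/\lambda$ in between.

**Step 1: a logarithmic Sobolev inequality.** We claim that

$$\operatorname{Ent}(f^2)\le104\,h\lambda^2\langle f,(I-W)f\rangle.\tag{5}$$

On any probability space, $\operatorname{Ent}(f^2)\le\operatorname{Var}(f^2)/\mathbb Ef^2\le2(\max f-\min f)^2$. Let $\omega(v,i)$ be the oscillation of $f$ on the cube edge $(v,i)$. Cauchy–Schwarz along this edge gives

$$\Omega:=\mathbb E\,\omega(v,i)^2\le4\lambda^2\langle f,(I-W)f\rangle .$$

Apply subadditivity of entropy to the independent variables $(i,t),v_1,\dots,v_h$.

- When $(i,t)$ varies, the oscillation is at most $2\max_i\omega(v,i)$. This contributes at most $8h\Omega$.
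- When $v_l$ is flipped, giving the corner $v'$, the value of $f$ changes by at most $\omega(v,i)+\omega(v,l)+\omega(v',i)$. Each $l$ contributes at most $18\Omega$.

The total is $26h\Omega$, which proves (5).

**Step 2: the walk travels far.** Let $(Z_t)$ be the stationary walk, and put $\bar Z_t=Z_t/(\lambda T)$ and $t_0=104h\lambda^2$. Given $i$, the other $h-1$ coordinates of $\bar Z_0$ are independent fair bits. Hence, for large enough universal $a$ and $\lambda_0$,

$$\sup_z\mathbb Ee^{-a|\bar Z_0-z|^2}\le\Big(\frac{1+e^{-a/4}}2\Big)^{h-1}\Big(\frac1\lambda+\sqrt{\frac\pi a}\Big)\le10^{-4}(0.51)^h.\tag{6}$$

By (5) and (A5), $\langle f,W^{t_0}f\rangle\le\|e^{-t_0(I-W)/2}f\|_2^2\le\|f\|_{4/3}^2$. Apply this inside the identity

$$e^{-a|x-x'|^2}=(4a/\pi)^{h/2}\int e^{-2a|x-z|^2}e^{-2a|x'-z|^2}dz .$$

Using (6), we obtain

$$\mathbb Ee^{-a|\bar Z_0-\bar Z_{t_0}|^2}\le\Big(\frac{4a}\pi\Big)^{h/2}\int\Big(\mathbb Ee^{-\frac{8a}3|\bar Z_0-z|^2}\Big)^{3/2}dz\le\Big(\frac32\Big)^{h/2}\frac{(0.51)^{h/2}}{100}\le\frac{e^{-h/8}}{100}.$$

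From now on, $Z_t$ denotes $J$ independent walks in orthogonal blocks of coordinates, and $W$ denotes their product kernel. Fix $\eta$ by $4a\eta^2=1/40$, and enlarge $\lambda_0$ so that $\lambda_0\ge2/\eta$. Put $\ell=\eta\lambda T\sqrt{hJ}$, so that $\ell\ge\max\{\Delta,2T\sqrt J\}$. Markov's inequality gives

$$\sup_z\mathbb P(|Z_0-z|\le2\ell)\le\beta,\qquad\mathbb P(|Z_0-Z_{t_0}|\le2\ell)\le\beta.\tag{7}$$

**Step 3: the template.** In each block, interpolate the walk linearly so that one step takes $T$ time units. Shift time by an offset uniform on $\{0,\dots,T-1\}$, independently across blocks, and let $\theta$ be the vector of offsets. At integer times this gives a stationary, time-reversible process $(Y_n)$, in which each block moves a distance $0$ or $1$ per unit time.

Let $\varpi$ be the law of $Y_0$. In one block, with probability $1/2$, the pair $(Y_0,Y_1)$ is uniform among the $h2^h\lambda T$ directed unit segments. This gives the bound on $\varpi_{\min}$.

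Put $x=Y_0$. Form $x'$ by taking each block from $Y_0$ or $Y_1$ according to an independent fair coin. The pair $(x,x')$ is exchangeable, and $(x',Y_1)$ has the same law as $(x,x')$. Call such a pair a *half-step*, and let $H$ be its kernel.

We generate $y$ independently in each block. Within a block, let $H_1$ be the half-step kernel and $\phi_x$ the density of $\mathcal N(x,I_h)$. If $|x-x'|=1$, then $\min\{\phi_x,\phi_{x'}\}$ has integral greater than $1/2$. Its normalization $\phi_{xx'}$ is therefore at most $2\phi_x$. Since $H_1(x,x)\ge1/2$, the function

$$\phi_x-\sum_{x'\ne x}H_1(x,x')\phi_{xx'}$$

is nonnegative. Let $\phi_{xx}$ be its normalization. Draw the block of $y$ from $\phi_{xx'}$, and fill the unused coordinates with independent standard Gaussians.

Then $y\mid x\sim\mathcal N(x,I_d)$, and the law of $(x,x',y)$ is invariant under exchanging $x$ and $x'$. With the observation $o=(y,\{x,x'\})$, we have $Q=(I+H)/2$.

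**Step 4: nearby vectors are close.** Draw $\mu_1,\dots,\mu_q$ independently from $\varpi$. Since $|Y_0-Z_0|\le T\sqrt J$, (7) shows that, given $\mu_1$, they are $\Delta$-separated with probability at least $1-q^2\beta/2\ge1/2$. Property (i) therefore gives $1-\|u\|^2\le2\varepsilon$. By (ii),

$$\langle u,Hu\rangle\ge2\|u\|^4-\|u\|^2\ge1-6\varepsilon .$$

The points $Y_0$ and $Y_{2T}$ are joined by $4T$ half-steps. Put $\delta=1-\mathbb E\Gamma(Y_0,Y_{2T})$. If $j=1$, property (iii) gives $\delta\le24T\varepsilon$. If $j=2$, each half-step has $\mathbb E|u_x-u_{x'}|^2\le12\varepsilon$, so Minkowski's inequality gives

$$\delta=1-\|u\|^2+\tfrac12\mathbb E|u_{Y_0}-u_{Y_{2T}}|^2\le2\varepsilon+96T^2\varepsilon .$$

In both cases, $\delta\le98T^j\varepsilon$.

**Step 5: distant vectors remain correlated.** Define

$$v_\theta(z)=\mathbb E[u_{Y_0}\mid\theta,Z_0=z],\qquad\tilde v_\theta(z)=\mathbb E[u_{Y_0}\mid\theta,Z_1=z].$$

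Inner products of these functions refer to the stationary law of $W$. The Markov property gives $1-\delta=\mathbb E_\theta\langle\tilde v_\theta,Wv_\theta\rangle$. Since $0\preceq W\preceq I$, Cauchy–Schwarz gives $\mathbb E_\theta\langle v_\theta,Wv_\theta\rangle\ge(1-\delta)^2$. The averaged spectral measure of $v_\theta$ lies on $[0,1]$ and has mass at most one. By Jensen's inequality,

$$\mathbb E_\theta\langle v_\theta,W^{t_0}v_\theta\rangle\ge(1-\delta)^{2t_0}.\tag{8}$$

Now draw $\theta$ and a stationary root. Run $q$ independent walks for $t_0/2$ steps from the root. Continue each walk through the part of one further step specified by $\theta$, and call the resulting points $\mu_1,\dots,\mu_q$.

These points are exchangeable, and $\mathbb E\Gamma(\mu_1,\mu_2)$ is the left side of (8). Before the partial step, any two endpoints are distributed as $(Z_0,Z_{t_0})$. By (7), the tuple fails to be $\Delta$-separated with probability at most $q^2\beta/2$. Averaging (i) over the complementary event gives (1). ∎

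## E Proof of Lemma 3

Consider the stationary reversible chain $\dots,V_{-1},S_0,V_0,S_1,V_1,\dots$ in which every adjacent pair has the law of $(S,V)$. Define $\mathsf Af(S)=\mathbb E[f(V)\mid S]$ and $P=\mathsf A\mathsf A^*$. Then $0\preceq P\preceq I$ and $m=\mathsf Ay$. For $t\ge1$, put

$$b_t=\langle m,P^{t-1}(I-P)m\rangle,\qquad B_t=b_1+\dots+b_t=\tfrac12\mathbb E|m_{S_t}-m_{S_0}|^2 .$$

The sequence $b_t$ is nonnegative and nonincreasing. With $\xi=y_{V_0}-m_{S_0}$, the Markov property gives $b_t=\mathbb E\langle\xi,m_{S_t}-m_{S_0}\rangle$. Hence

$$b_t^2\le2B_t\,\mathbb E\big|\mathbb E[\xi\mid S_0,S_t]\big|^2.\tag{9}$$

In particular, $b_1\le2K^2d$.

By the entropy variational inequality, a change of measure with relative entropy $e$ moves the mean of a $K$-sub-gaussian vector by at most $K\sqrt{2e}$. The expectation in (9) is therefore at most $2K^2I(V_0;S_t\mid S_0)$. By the Markov property, data processing and stationarity,

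$$I(V_0;S_t\mid S_0)=I(V_0;S_t)-I(S_0;S_t)\le I(V_0;S_t)-I(V_0;S_{t+1}).$$

Suppose $b_T>0$. Summing over $t$ gives

$$\sum_{t=1}^T\frac{b_t^2}{B_t}\le\Lambda:=4K^2I(S;V).$$

Thus $b_1\le\Lambda$. For $t\ge2$ we have $b_t\le B_{t-1}$, so $b_t/B_t\ge\frac12\log(B_t/B_{t-1})$. Since $b_t\ge b_T$ and $B_T\ge Tb_T$, it follows that

$$\tfrac12b_T\log(Tb_T/\Lambda)\le\Lambda .$$

If $b_T\ge\Lambda/\sqrt T$, this yields $b_T\le4\Lambda/\log T$. For smaller $b_T$, including zero, the same bound is immediate.

Take $g=\mathsf A^*P^{T-1}m$, that is, $g(v)=\mathbb E[m_{S_T}\mid V_0=v]$. Then

$$\mathbb E|g(V)-g(V')|^2=2(\|g\|^2-\|\mathsf Ag\|^2)=2b_{2T}\le2b_T,$$

which proves the first bound. The second follows from Jensen's inequality and Minkowski's inequality along the sequence $\rho(V_0),m_{S_1},\rho(V_1),\dots,m_{S_T}$. ∎

## F Proof of Theorem 1

**Lower bound.** Apply Lemma 2 with $h=J=1$, $\lambda=\lambda_0$, $q=2$ and $T=\lceil\Delta/(\eta\lambda_0)\rceil\lesssim\Delta$. Then $\varpi_{\min}\gtrsim1/\Delta$. In Lemma 1 take

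$$G=\big\lfloor\min\{r/2,\ \nu r\varpi_{\min}\}\big\rfloor .$$

Since $\nu r\ge C\Delta$, we have $G\ge1$ and $G\gtrsim r\min\{1,\nu/\Delta\}$.

If $T^j\varepsilon$ were below a sufficiently small universal constant, (1) would give $\varepsilon\ge1/2-1/50$, a contradiction. Hence $\varepsilon\gtrsim\Delta^{-j}$. The bound follows from $R_j=2G\varepsilon/r$.

**Upper bound: construction.** Put $t_1=4\sqrt d$. Call a data point *dense* if at least $n_0/2$ data points lie within distance $t_1$ of it. Let $\mathcal D$ be a maximal $3t_1$-separated set of dense points. By (A1), with probability tending to one, each $\mu_k$ is within $4t_1$ of $\mathcal D$.

Let $\mathcal Z=\frac{\Delta}{4\sqrt d}\mathbb Z^d$, which has covering radius $\Delta/8$. For $z\in\mathcal Z$, put

$$\mathcal D_z=\mathcal D\cap B(z,0.3\Delta),\qquad w_z=\frac{\Delta}{32\max\{1,|\mathcal D_z|\}} .$$

The intervals of radius $w_z$ around the numbers $|x-z|$, $x\in\mathcal D_z$, have total length at most $\Delta/16$. Hence there is a nonincreasing $(16/\Delta)$-Lipschitz function that equals $1$ on $[0,\Delta/8]$, vanishes on $[\Delta/4,\infty)$, and is constant on each of these intervals. Let $f_z(y)$ be its value at $|y-z|$.

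The function $f_z$ is constant on $B(x,w_z)$ for every $x\in\mathcal D$. The vector $f(y)=(f_z(y))_z$ has $O_d(1)$ nonzero entries, at least one of which equals $1$. Define the estimators as follows.

- For $j=2$, let $\hat X$ be the Gram matrix of the vectors $f(y_i)/|f(y_i)|$.
- For $j=1$, draw $U$ uniformly from $(0,1)$. Label $i$ by the first $z$, in a fixed order, with $f_z(y_i)>U$.

In both cases $\hat X_{ii'}=0$ when $|y_i-y_{i'}|\ge\Delta/2$. By (2), the error between clusters is at most $e^{-c\Delta^2}$. Also,

$$\mathbb E_U(1-\hat X_{ii'})\le\sum_z|f_z(y_i)-f_z(y_{i'})|^j.\tag{10}$$

**Upper bound: error within clusters.** For $i\in\mathcal C_k$,

$$|f_z(y_i)-f_z(\mu_k)|^j\le\Big(\frac{16|\xi_i|}\Delta\Big)^j\mathbb 1\{|\xi_i|\ge w_z-4t_1\}\le C_d\,\Delta^{-j}e^{-w_z^2/32}e^{|\xi_i|^2/8}.$$

With probability tending to one, all cluster averages of $e^{|\xi_i|^2/8}$ are at most $C_d$. The points with $|\xi_i|>\Delta/10$ then form a fraction at most $C_de^{-c\Delta^2}$. For the other points, only $z\in B(\mu_k,0.35\Delta)$ contribute to (10). The average error within $\mathcal C_k$ is therefore at most

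$$C_de^{-c\Delta^2}+C_d\,\Delta^{-j}\sum_{z\in\mathcal Z\cap B(\mu_k,0.35\Delta)}e^{-w_z^2/32}.\tag{11}$$

Call $x\in\mathcal D$ *spurious* if $B(x,t_1)$ contains at least $n_0/4$ outliers. These balls are disjoint, so with high probability there are at most $8\nu r$ spurious points. If $o_z$ of them lie in $\mathcal D_z$, then $\sum_zo_z\le C_d\nu r$.

By (A1) and packing, a ball of radius $\Delta$ contains at most $C_dn_0$ inliers in expectation. The uniform law of large numbers for balls gives the same bound for all such balls at once, with high probability. Every nonspurious point of $\mathcal D$ has at least $n_0/4$ inliers in its ball, so $|\mathcal D_z|\le C_d+o_z$. Consequently,

$$e^{-w_z^2/32}\le e^{-c_d\Delta^2}+C_d\min\{1,o_z/\Delta\}.$$

Each sum in (11) has $O_d(1)$ terms, and each $z$ occurs for at most one $k$. Averaging over $k$ completes the proof. ∎

## G Proof of Theorem 2

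The bound on $R_{\rm LP}$ is Proposition 1. We may assume $3\le s\le M$. The definitions then give

$$1\le D\le p,\qquad\kappa\le2p,\qquad\kappa D\ge p.\tag{12}$$

For the last inequality, either $\kappa=d$, or $\kappa\ge\log s$ and $D\ge p/\log s$.

**Lower bound.** For a small universal $c_1$, apply Lemma 2 with

$$J=\Big\lfloor\min\Big\{d,\frac{c_1L}{\log s}\Big\}\Big\rfloor,\qquad h=\Big\lfloor\frac{\min\{d,c_1L\}}J\Big\rfloor,$$

$$\lambda=\lambda_0\big\lceil\min\{s,\sqrt{\kappa/h}\}\big\rceil,\qquad T=\Big\lceil\frac{\Delta}{\eta\lambda\sqrt{hJ}}\Big\rceil .$$

The assumption $\Delta\le M^c$, with $c\le c_1$, ensures $J\ge1$. We have $c_1p/2\le hJ\le\min\{d,c_1L\}$. Hence $\lambda T\le C_0s/\sqrt{c_1}$, with $C_0$ independent of $c_1$. For small enough $c_1$,

$$\log\frac1{\varpi_{\min}}\le2hJ+J\log(\lambda T)\le c_1L\Big(3+\log\frac{C_0}{\sqrt{c_1}}\Big)\le L .$$

Fix such a $c_1$. Since $J\gtrsim D$, (12) gives $h\lesssim p/D\le\kappa$. It follows that

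$$h\lambda^2\lesssim\kappa,\qquad\frac1T\gtrsim\min\Big\{1,\frac{\sqrt{\kappa/h}}s\Big\}\gtrsim\psi .$$

Put $c_2=c_1/120$ and $q=\min\{r,\lceil2e^{c_2\kappa}\rceil\}$. Then $hJ/10\ge3c_2\kappa$, so $q^2\beta\le e^{-c_2\kappa}$. The choice $G=\lfloor r/q\rfloor$ is allowed in Lemma 1, because $\nu\varpi_{\min}\ge\nu/M\ge1/2$. It gives $\varepsilon\le2R_j$.

Let $c_3$ be a small universal constant. If $T^j\varepsilon\ge c_3$, then $\varepsilon\gtrsim\psi^j$. Otherwise, the power in (1) is at least $e^{-c_2\kappa}$, since $h\lambda^2\lesssim\kappa$. In that case,

$$\varepsilon\ge\frac q4e^{-c_2\kappa}\ge\min\Big\{\frac12,\frac{\sqrt{rs}}{4s}\Big\}\ge\frac\psi4 .$$

Here we used $e^{-c_2\kappa}\ge(rs)^{-1/2}$ and $\psi\le\sqrt\kappa/s$. Thus $R_j\gtrsim\psi^j$ in both cases.

**Upper bound.** If $\psi=1$, use $\hat X=0$. Otherwise fix the data, and use the regular sets and the map $\rho$ from Appendix B.

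A *configuration* is an $r$-tuple $(S^1,\dots,S^r)$ of regular sets with $\Delta/2$-separated means. Let $\bar X(S,S')$ be the average entry of $X$ on $S\times S'$. Define the loss of $X$ on the configuration as

$$\frac1r\sum_k\Big[1-\bar X(S^k,S^k)+\sum_{l\ne k}\bar X(S^k,S^l)\Big].$$

With probability tending to one, the true clusters form a configuration, and this loss differs from $\operatorname{err}(X)$ by $o(1)$.

There are finitely many configurations, and the loss is affine in $X$. By the minimax theorem, it suffices to fix a distribution on configurations and find a random feasible matrix with expected loss $O(\psi^j)$.

Draw a configuration, a uniform member $S$ of it, and a uniform point $V\in S$. Since $|S|\ge n_0/2$, we have $I(S;V)\le\log(2rM)\lesssim L$. Apply Lemma 3 with $T=\lceil\sqrt s\rceil$, and put $b=\Delta/40$. By (3) and Markov's inequality,

$$\mathbb E|g(V)-g(V')|^2\lesssim D,\qquad\mathbb P(|g(V)-\rho(V)|>b)\lesssim\frac{s^2p^2}{\Delta^4}=\frac1{s^2}.\tag{13}$$

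Give a zero row and column to every $i$ for which $g(i)$ is undefined or $|g(i)-\rho(i)|>b$. Put $d'=\min\{d,\lceil\log(rs^2)\rceil\}\lesssim\kappa$. Let $F$ be the identity if $d'=d$, and otherwise a $d'\times d$ matrix with independent $\mathcal N(0,1/d')$ entries. On the remaining points $Fg(i)\in\mathbb R^{d'}$, use the partition (A2) if $j=1$, and the kernel $f_b$ of (A3) if $j=2$.

Since $\mathbb E|Fx|^2=|x|^2$, (13) bounds the expected error within clusters by a constant times

$$s^{-2}+\big(\sqrt{d'D}/b\big)^j.$$

Between clusters, pairs with $|\rho(i)-\rho(i')|\le\Delta/4$ contribute at most $e^{-c\Delta^2}$, by (2) and (3). Every other retained pair has $|g(i)-g(i')|>8b$. Its entry is nonzero only if $F$ contracts this distance by a factor of $8$. This is impossible for the identity. For Gaussian $F$, the chi-square Chernoff bound gives probability at most $(e/64)^{d'/2}\le1/(rs^2)$. These pairs therefore contribute at most $s^{-2}$.

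Finally, $e^{-c\Delta^2}\lesssim s^{-2}\le\psi^2$ by (12). The total is $O(\psi^j)$. ∎

## H Proof of Theorem 3

**Upper bound.** Fix $0<\delta<1$, put $b=(1-\delta)\Delta$, and set $\hat X_{ii'}=f_b(y_i-y_{i'})$. Within a cluster, $\mathbb E|y_i-y_{i'}|^2\le2d$, so (A3) bounds the expected error by $4\zeta_d^2/b^2$. Between clusters, a nonzero entry requires a noise vector of length at least $\delta\Delta/2$. By (A1), this contributes $o(\Delta^{-2})$. Neither bound depends on $\nu$. Let $\Delta\to\infty$ and then $\delta\to0$.

**Lower bound.** Suppose $\sup_\nu R_{\rm SDP}\le\varepsilon:=A/\Delta^2$ along a sequence $\Delta\to\infty$. We show that $A\ge4\zeta_d^2$.

Fix $\delta>0$. Use the template with $\varpi$ uniform on $\mathcal A=\delta\mathbb Z^d\cap[-\ell,\ell]^d$ and $o=y$. Apply Lemma 1 with $G=1$, $q=r$ and $\nu$ sufficiently large. We first let $\ell\to\infty$ with $\Delta$ fixed.

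An independent uniform $r$-tuple is separated with probability $1-o(1)$. Also, every separated pair extends to a separated $r$-tuple. Properties (i) and (ii) give

$$1-\|u\|^2\le\varepsilon+o(1),\qquad\langle u,(I-Q)u\rangle\le\varepsilon+o(1),\qquad\Gamma(x,x')\le r\varepsilon\ \text{ if }|x-x'|\ge\Delta .$$

Let $\phi_x$ be the density of $\mathcal N(x,I_d)$. Comparing sums with integrals gives $\sum_{x\in\delta\mathbb Z^d}\phi_x\le(1+1/\delta)^d$. Therefore

$$Q(x,x')=\int\frac{\phi_x\phi_{x'}}{\sum_{z\in\mathcal A}\phi_z}\ge w(x-x'),\qquad w(z):=\Big(\frac\delta{1+\delta}\Big)^d\frac{e^{-|z|^2/4}}{(4\pi)^{d/2}} .$$

Extend $u$ by zero outside $\mathcal A$. The functions $z\mapsto|\mathcal A|^{-1}\sum_x\langle u_x,u_{x+z}\rangle$ are positive definite on $\delta\mathbb Z^d$. Let $\Phi$ be a pointwise subsequential limit as $\ell\to\infty$. For each fixed $z$ the boundary effects vanish, so

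$$1-\varepsilon\le\Phi(0)\le1,\qquad0\le\Phi(z)\le r\varepsilon\ \text{ for }|z|\ge\Delta,\qquad\sum_zw(z)\big(\Phi(0)-\Phi(z)\big)\le\varepsilon .$$

By Herglotz's theorem, $\Phi(z)=\int\cos(\langle\omega,z\rangle/\Delta)\,d\tau_\Delta(\omega)$ for a symmetric measure $\tau_\Delta$ on $[-\pi\Delta/\delta,\pi\Delta/\delta]^d$. Its mass tends to one, and

$$\int\sum_zw(z)\,\Delta^2\Big(1-\cos\frac{\langle\omega,z\rangle}\Delta\Big)\,d\tau_\Delta(\omega)\le A.\tag{14}$$

The terms with $|z|=\delta$ bound the second moments of $\tau_\Delta$ uniformly in $\Delta$. A subsequence therefore converges weakly to a probability measure $\tau$, and the Fourier transforms converge locally uniformly. Since $r\varepsilon\to0$, the characteristic function of $\tau$ vanishes outside the unit ball.

Each summand in (14) is nonnegative and converges locally uniformly to $\frac12w(z)\langle\omega,z\rangle^2$. Fatou's lemma, the symmetry of $w$, and (A4) give

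$$A\ge\frac1{2d}\sum_zw(z)|z|^2\int|\omega|^2d\tau\ge4\zeta_d^2\cdot\frac1{2d}\sum_zw(z)|z|^2 .$$

As $\delta\to0$, the last sum tends to $2d$, the second moment of $\mathcal N(0,2I_d)$. Hence $A\ge4\zeta_d^2$. ∎
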